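\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\acosh}{\operatorname{arcosh}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bx}{\bm x}
\newcommand{\bb}{\bm b}
\newcommand{\bA}{\bm A}
\newcommand{\bG}{\bm G}
\newcommand{\bQ}{\bm Q}
\newcommand{\hG}{\widehat{\bm G}}

\title{Lorentz Hyperbolic Weighted Regression:\\
A Short Proof by Symmetry in the Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\emergencystretch}{2em}
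\maketitle

\begin{abstract}
Lorentz hyperbolic weighted regression estimates a coefficient field on
hyperbolic space by kernel-weighted least squares. Yüzbaşı and Küçükarslan
Yüzbaşı derived its bias, variance, and normal limit from a
curvature-dependent expansion of kernel moments. This note proves the same
conclusions without that expansion. The population normal equation makes
sense for zero and negative bandwidths, and its solution is an even function
of the bandwidth. Evenness gives the fourth-order remainder, and
differentiating the equation twice gives the bias constant. No curvature
tensor appears and no matrix inverse is expanded. The proof needs weaker
assumptions than the original and applies unchanged on any Riemannian
manifold. The two theorems on estimated representations are recovered as
well, with three of their hypotheses removed.
\end{abstract}

\section{Introduction}
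\label{sec:introduction}

A local regression pools the observations that lie near a target. When
nearness is measured in a curved space, curvature changes every
kernel-weighted average at order $h^2$, where $h$ is the bandwidth. The
smoothing bias has the same order, so it may seem that curvature must be
computed before the bias can be found. This note shows how to avoid that
computation.

The setting is Lorentz hyperbolic weighted regression (LHWR), introduced by
Yüzbaşı and Küçükarslan Yüzbaşı \citep{lhwr}. One observes $n$ independent
copies $(Y_i,\bx_i,Z_i)$ of a triple in
$\R\times\R^p\times\mathbb H_\kappa^d$ satisfying
\begin{equation}
  Y=\bx^\top\bbeta(Z)+\varepsilon,\qquad \E(\varepsilon\mid\bx,Z)=0.
  \label{eq:model}
\end{equation}
The main result of \citep{lhwr}, stated there in three parts as
Theorems~1--3, describes the weighted least-squares estimator of $\bbeta(z)$
at a fixed target $z$. Its smoothing bias is $h^2\bm B(z)+O(h^4)$, and its
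sampling error is asymptotically normal with covariance $\bm V(z)/(nh^d)$.
The original proof multiplies a covariant Taylor series by the Ricci
expansion of the volume element. It applies the result to the Gram matrix and
the response moment, expands the inverse Gram matrix, and finds that the two
scalar-curvature terms cancel. Here one observation replaces these steps:
\emph{the population fit is an even function of $h$}.

Equation~\eqref{eq:model} is a varying-coefficient model in the sense of
Hastie and Tibshirani \citep{hastie}, and Li et al.\ \citep{li} studied the
same estimator for a Euclidean index. On compact manifolds, the scalar case
$\bx\equiv1$ is treated by Pelletier \citep{pelletier} and Lee et al.\
\citep{leeetal}, who divide the weights by the volume density, and by Bae and
Polonik \citep{bae}, who use ambient distances. The closest precedent for
differentiating in the bandwidth is Tanaka \citep{tanaka}. For a Gaussian
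kernel on $\R^d$, that paper obtains the leading Nadaraya--Watson bias from an
evolution equation in $h^2$. Parity in a step size is an old device, familiar
from Richardson extrapolation \citep{richardson}. The contribution here is to
apply it directly to the solution of the local normal equation. The sampling
argument uses the classical decomposition into an inverse Gram matrix and a
score. The argument for estimated distances, a case of regression with
generated covariates \citep{mammen}, starts from an identity in \citep{lhwr}.

Section~\ref{sec:geometry} contains all the geometry that is needed, and
Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory}
states the results, and Section~\ref{sec:discussion} compares the argument
with earlier ones. Appendices~\ref{app:bias} and~\ref{app:normality} prove
the main result. Appendix~\ref{app:generated} treats estimated
representations.

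\section{From Geodesic Balls to Euclidean Integrals}
\label{sec:geometry}

\subsection{Normal coordinates}

For $\kappa<0$, put $R_\kappa=(-\kappa)^{-1/2}$ and
$\langle z,q\rangle_L=-z_0q_0+\sum_{a=1}^dz_aq_a$. The space
$\mathbb H_\kappa^d$ consists of the points with
$\langle q,q\rangle_L=-R_\kappa^2$ and $q_0>0$, and its distance is
$d_\kappa(z,q)=R_\kappa\acosh\{-\langle z,q\rangle_L/R_\kappa^2\}$. Fix a
target $z$ and an orthonormal tangent frame $e_1,\ldots,e_d$ at $z$. Normal
coordinates $v\in\R^d$ parametrize the space by
\[
  \exp_z(v)=\cosh(\|v\|/R_\kappa)\,z+
  \frac{\sinh(\|v\|/R_\kappa)}{\|v\|/R_\kappa}\sum_av_ae_a.
\]
Both scalar coefficients are power series in $\|v\|^2$ with constant term
one, so $\partial_a\exp_z(v)=e_a+O(\|v\|)z+O(\|v\|^2)$. Since
$\langle z,e_a\rangle_L=0$, the distance and the metric matrix satisfy
\begin{equation}
  d_\kappa\{z,\exp_z(v)\}=\|v\|,\qquad g_{ab}(v)=\delta_{ab}+O(\|v\|^2).
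  \label{eq:normal}
\end{equation}

A field $F$ will be written in these coordinates as $F(v)$, so that $F(0)$ is
its value at $z$. The volume density is the smooth function
$J=(\det g)^{1/2}$, and the Laplace--Beltrami operator is
$\Delta_\kappa=J^{-1}\sum_{a,b}\partial_a(Jg^{ab}\partial_b)$.
Equation~\eqref{eq:normal} therefore gives
\begin{equation}
  J(0)=1,\quad \partial_aJ(0)=0,\quad
  \nabla_{e_a}F(z)=\partial_aF(0),\quad
  \Delta_\kappa F(z)=\sum_a\partial_a^2F(0).
  \label{eq:first-order}
\end{equation}
Derivatives of vectors and matrices are entrywise, and matrix norms are
Frobenius norms.

\subsection{Rescaling a local average}

Let $f$ be the density of $Z$ with respect to volume. Let $\xi$ be a function
of one observation, and suppose that $f(q)$ and $\E(\|\xi\|\mid Z=q)$ are
bounded near $z$. Write $m(q)=\E(\xi\mid Z=q)$. For a bounded measurable
function $L$ with compact support and for small $h>0$, the substitution
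$v=hu$ gives
\begin{equation}
  h^{-d}\,\E\bigl[L\{d_\kappa(z,Z)/h\}\,\xi\bigr]
  =\int_{\R^d}L(\|u\|)\,(Jfm)(hu)\,du.
  \label{eq:scaling}
\end{equation}
Equation~\eqref{eq:scaling} is exact. On its right side the bandwidth occurs
only through the product $hu$.

\section{The Estimator and Its Population Target}
\label{sec:method}

For a kernel $K$, put $d_i=d_\kappa(z,Z_i)$ and $w_i=K(d_i/h)$, and let $w$
be the weight of a generic observation. The LHWR estimator
$\widehat\bbeta_h$ and its population target $\bbeta_h$ at $z$ solve
\begin{equation}
  \sum_{i=1}^nw_i\bx_i(Y_i-\bx_i^\top\widehat\bbeta_h)=\bm0,\qquad
  \E\{w\bx(Y-\bx^\top\bbeta_h)\}=\bm0.
  \label{eq:normal-equations}
\end{equation}
Write $N=nh^d$ and $\hG=N^{-1}\sum_iw_i\bx_i\bx_i^\top$. As in \citep{lhwr},
the estimator is set equal to a fixed vector when $\hG$ is singular.

\section{What Is Proved}
\label{sec:theory}

Define $\bm M(q)=\E(\bx\bx^\top\mid Z=q)$,
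$\bm\Omega(q)=\E(\varepsilon^2\bx\bx^\top\mid Z=q)$, and $\bQ=f\bm M$. The
kernel constants are $\mu_0=\int K(\|u\|)\,du$,
$\mu_2=\int u_1^2K(\|u\|)\,du$, and $\nu_0=\int K(\|u\|)^2\,du$.

\begin{assumption}[Local regularity]
\label{ass:local}
Near $z$, the fields $f$, $\bm M$, and $\bbeta$ have four bounded covariant
derivatives, and $\E(\|\bx\|^4+\|\varepsilon\bx\|^3\mid Z=q)$ is bounded. At
$z$, $f$ is positive, $\bm M$ is positive definite, and $\bm\Omega$ is
continuous. The kernel is nonnegative, bounded, measurable, and zero beyond
$1$, with $\mu_0>0$. The bandwidth is deterministic, with $h\to0$ and
$N\to\infty$.
\end{assumption}

Assumption~2 of \citep{lhwr} implies Assumption~\ref{ass:local}. It asks in
addition for a Lipschitz kernel, moments of order $4+\delta$, and a positive
definite $\bm\Omega$ with four derivatives. With every field evaluated at
$z$, the bias and covariance constants are
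\begin{align}
  \bm B&=\frac{\mu_2}{2\mu_0}\Bigl\{\Delta_\kappa\bbeta+
  2\bQ^{-1}\sum_a(\nabla_{e_a}\bQ)(\nabla_{e_a}\bbeta)\Bigr\},
  \label{eq:B}\\
  \bm V&=\frac{\nu_0}{\mu_0^2f}\,\bm M^{-1}\bm\Omega\bm M^{-1}.
  \label{eq:V}
\end{align}
By the product rule, the expression in braces equals
$\bQ^{-1}\{\Delta_\kappa(\bQ\bbeta)-(\Delta_\kappa\bQ)\bbeta\}$, the other
form used in \citep{lhwr}.

\begin{theorem}[Population bias]
\label{thm:bias}
Under Assumption~\ref{ass:local}, $\bbeta_h$ is uniquely defined for small
$h$, and
\begin{equation}
  \bbeta_h=\bbeta(z)+h^2\bm B+O(h^4).
  \label{eq:bias}
\end{equation}
\end{theorem}

\begin{theorem}[Normality, consistency, and variance]
\label{thm:normality}
Under Assumption~\ref{ass:local}, $\hG\xrightarrow{p}\mu_0\bQ(z)$ and
\begin{equation}
  \bm T_n:=\sqrt N(\widehat\bbeta_h-\bbeta_h)
  \Rightarrow\mathcal N_p(\bm0,\bm V).
  \label{eq:clt}
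\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)]
$\widehat\bbeta_h-\bbeta(z)=h^2\bm B+O(h^4)+O_p(N^{-1/2})$, so
$\widehat\bbeta_h\xrightarrow{p}\bbeta(z)$.
\item[(b)] If $nh^{d+8}\to0$, then
$\sqrt N\{\widehat\bbeta_h-\bbeta(z)-h^2\bm B\}
\Rightarrow\mathcal N_p(\bm0,\bm V)$.
\item[(c)] If $nh^{d+4}\to0$, then
$\sqrt N\{\widehat\bbeta_h-\bbeta(z)\}\Rightarrow\mathcal N_p(\bm0,\bm V)$.
\item[(d)] If $\|\bm T_n\|^2$ is uniformly integrable, then
$\Var(\widehat\bbeta_h)=\bm V/N+o(1/N)$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:bias} and~\ref{thm:normality} contain every assertion of
Theorems~1--3 in \citep{lhwr}. The extra conditions in (b)--(d) are the ones
imposed there.

\subsection{When distances are estimated}

Let $\widehat d_i\geq0$ be estimates of $d_i$, which may depend on the data
in any way, and put $\rho_n=\max_i|\widehat d_i-d_i|/h$. Let
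$\widehat\bbeta_h^E$ be the fit with weights $w_i^E=K(\widehat d_i/h)$. With
$r_i=Y_i-\bx_i^\top\widehat\bbeta_h$, define, when $\hG$ is invertible,
\begin{equation}
  \bm R_n=\hG^{-1}\frac1N\sum_iK'(d_i/h)\,
  \frac{\widehat d_i-d_i}{h}\,\bx_ir_i.
  \label{eq:R}
\end{equation}
Equation~\eqref{eq:R} is the vector denoted $\bm R_{n,h}(z)$ in \citep{lhwr}.

\begin{theorem}[Estimated representations]
\label{thm:generated}
Suppose that Assumption~\ref{ass:local} holds, $K$ has a Lipschitz derivative
on $[0,\infty)$, and $\rho_n\xrightarrow{p}0$. Then
\begin{equation}
  \widehat\bbeta_h^E-\widehat\bbeta_h=\bm R_n+O_p(\rho_n^2)=O_p(\rho_n).
  \label{eq:generated}
\end{equation}
If also $nh^{d+8}\to0$, $\sqrt N\rho_n^2\xrightarrow{p}0$, and
$(\bm T_n,\sqrt N\bm R_n)\Rightarrow(\bG_Y,\bG_R)$, then
\begin{equation}
  \sqrt N\{\widehat\bbeta_h^E-\bbeta(z)-h^2\bm B\}\Rightarrow\bG_Y+\bG_R.
  \label{eq:joint}
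\end{equation}
This limit is $\mathcal N_p(\bm0,\bm V)$ when
$\sqrt N\bm R_n\xrightarrow{p}\bm0$.
\end{theorem}

Equations~\eqref{eq:generated} and~\eqref{eq:joint} are Theorems~5 and~6 of
\citep{lhwr}. Assumption~3 of that paper also requires eigenvalue bounds for
two Gram matrices, a bound on a local residual sum, and external or
cross-fitted distances. Here the first two requirements are derived and the
third is not used.

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists the calculations that are removed. The main
saving is in the bias. Curvature enters the normal equation through second
derivatives of $J$. In the twice-differentiated equation, these multiply the
difference between the true and fitted coefficients at bandwidth zero, and
that difference vanishes. The curvature terms therefore never have to be
evaluated.

\begin{table}[ht]
\centering
\small
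\caption{Steps in Appendices C--E of \citep{lhwr} and their replacements.}
\label{tab:comparison}
\begin{tabular}{p{0.50\textwidth}p{0.42\textwidth}}
\toprule
Original step & Present argument\\
\midrule
Ricci expansion of $J$, absence of its cubic term, and contraction to scalar
curvature & $J(0)=1$ and $\partial_aJ(0)=0$\\
\addlinespace
Covariant Taylor series with fourth-order remainder, multiplied by that of
$J$ & Taylor's formula for one even function of one variable\\
\addlinespace
Two moment expansions, expansion of the inverse, and cancellation of
curvature & One equation differentiated twice\\
\addlinespace
Score covariance from the moment lemma for $K^2$, followed by the Lindeberg
condition & Continuity of $\bm\Omega$ and one characteristic function\\
\bottomrule
\end{tabular}
\end{table}

The recent scalar results do not provide a shorter route to
Equation~\eqref{eq:bias}. Lee et al.\ \citep[Theorem~5.1]{leeetal} avoid
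curvature because their estimator has $J$ divided out of its weights. Working
with two derivatives, they obtain a remainder $o(h^2)$. Bae and Polonik
\citep[Theorem~3.5]{bae} have a curvature term that disappears on
normalization, and a remainder $O(h^{2+\alpha})$ with $\alpha\leq1$. Neither
remainder suffices for part~(b) of Theorem~\ref{thm:normality}. Reaching
$O(h^4)$ by Taylor expansion of the integrand requires accounting for its
cubic terms and for the error in the denominator. Evenness of the solution
disposes of both at once.

The only geometric input is Equation~\eqref{eq:normal}, which holds on a
small ball around any interior point of a smooth Riemannian manifold
\citep[Proposition~5.24 and Corollaries~6.12--6.13]{leebook}. All three
theorems thus hold in that generality, with $f$ and $\Delta_\kappa$ taken
relative to the given metric. This includes two comparison methods of
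\citep{lhwr}, Poincar\'e-E and Tangent-E with a nonrandom reference, because
each uses the distance of a flat metric.

Curvature does affect ball volumes and second-order variances. The
supplementary results of \citep{lhwr} on these quantities, on
nearest-neighbour radii, on the limit $\kappa\to0$, and on estimated targets
are not reproved here.

\section{Conclusion}
\label{sec:conclusion}

The pointwise theory of LHWR follows from a change of variables, the symmetry
$u\mapsto-u$, and elementary bounds for independent sums. Studying the
solution of the normal equation as a function of the bandwidth gives the full
bias expansion with no curvature calculation.

\appendix
\numberwithin{equation}{section}

\section{Proof of the Bias Expansion}
\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Put $\bA=J\bQ$. Both $\bA$ and $\bbeta$ have four bounded partial derivatives
near $v=0$, because partial derivatives are combinations of covariant ones
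with smooth coefficients. Since $\E(\bx Y\mid Z)=\bm M(Z)\bbeta(Z)$,
Equation~\eqref{eq:scaling} shows that the population normal equation for
$\bb(h)=\bbeta_h$ is
\begin{equation}
  \int K(\|u\|)\,\bA(hu)\,\{\bbeta(hu)-\bb(h)\}\,du=\bm0.
  \label{eq:key}
\end{equation}

Now allow $h$ to be zero or negative. Equation~\eqref{eq:key} is a linear
system with matrix $\bG(h)=\int K(\|u\|)\bA(hu)\,du$, and
$\bG(0)=\mu_0\bQ(z)$ is invertible. It therefore has a unique solution
$\bb(h)$ for all real $h$ near zero. By differentiation under the integral
sign and Cramer's rule, $\bb$ has four bounded derivatives there. Setting
$h=0$ gives $\bb(0)=\bbeta(z)$. The substitution $u\mapsto-u$ turns the
system for $h$ into the system for $-h$, so $\bb$ is even. Hence
$\bb'(0)=\bb'''(0)=\bm0$, and
\[
  \bb(h)=\bbeta(z)+\tfrac12h^2\bb''(0)+O(h^4).
\]

To find $\bb''(0)$, differentiate Equation~\eqref{eq:key} twice at $h=0$. The
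factor in braces vanishes there, so the second derivative of $\bA$ drops out.
With $\partial_u=\sum_au_a\partial_a$ and all fields evaluated at zero, this
leaves
\[
  \int K(\|u\|)\bigl[2(\partial_u\bA)(\partial_u\bbeta)
  +\bA\{\partial_u^2\bbeta-\bb''(0)\}\bigr]\,du=\bm0.
\]
By radial symmetry, $\int u_au_bK(\|u\|)\,du=\mu_2\delta_{ab}$. By
Equation~\eqref{eq:first-order}, $\bA=\bQ$ and
$\partial_a\bA=\nabla_{e_a}\bQ$ at zero. Thus
\[
  \mu_0\bQ\,\bb''(0)=\mu_2\Bigl\{\bQ\,\Delta_\kappa\bbeta
  +2\sum_a(\nabla_{e_a}\bQ)(\nabla_{e_a}\bbeta)\Bigr\},
\]
which says that $\bb''(0)=2\bm B$.
\end{proof}

\section{Proofs of Normality, Consistency, and Variance}
\label{app:normality}

\begin{proof}[Proof of Theorem~\ref{thm:normality}]
When $\hG$ is invertible, the sample normal equation gives
$\bm T_n=\hG^{-1}(\bm S_n+\bm D_n)$, where
\[
  \bm S_n=N^{-1/2}\sum_iw_i\varepsilon_i\bx_i,\qquad
  \bm D_n=N^{-1/2}\sum_iw_i\bx_i\bx_i^\top\{\bbeta(Z_i)-\bbeta_h\}.
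\]
For a function $\xi$ of one observation, independence and
Equation~\eqref{eq:scaling} give
\begin{equation}
\begin{aligned}
  \E\Bigl\|N^{-1/2}\sum_i\{w_i\xi_i-\E(w\xi)\}\Bigr\|^2
  &\leq h^{-d}\,\E(w^2\|\xi\|^2)\\
  &\leq C\sup_{d_\kappa(z,q)\leq h}\E(\|\xi\|^2\mid Z=q),
\end{aligned}
\label{eq:variance-bound}
\end{equation}
with $C$ independent of $\xi$ and of small $h$. Take $\xi=\bx\bx^\top$. Since
$\E\hG=\bG(h)$, it follows that
$\hG=\bG(h)+O_p(N^{-1/2})\xrightarrow{p}\mu_0\bQ(z)$. In particular, $\hG$ is
invertible with probability tending to one. Next take
$\xi=\bx\bx^\top\{\bbeta(Z)-\bbeta_h\}$. Then $\E(w\xi)=\bm0$ by
Equation~\eqref{eq:key}, and $\bbeta(q)-\bbeta_h=O(h)$ uniformly over
$d_\kappa(z,q)\leq h$ by Theorem~\ref{thm:bias}. Hence
$\E\|\bm D_n\|^2=O(h^2)$.

For $\bm S_n$, fix $t\in\R^p$ and put
$\zeta=N^{-1/2}w\varepsilon\,t^\top\bx$, which has mean zero.
Equation~\eqref{eq:scaling} gives $n\E|\zeta|^3=O(N^{-1/2})$ and
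\[
  n\E\zeta^2=\int K(\|u\|)^2\,(Jf\,t^\top\bm\Omega t)(hu)\,du
  \longrightarrow\sigma^2:=\nu_0f(z)\,t^\top\bm\Omega(z)t.
\]
The inequality $|e^{\mathrm is}-1-\mathrm is+s^2/2|\leq|s|^3/6$ now yields
\[
  \E e^{\mathrm it^\top\bm S_n}=(\E e^{\mathrm i\zeta})^n
  =\{1-\sigma^2/(2n)+o(1/n)\}^n\longrightarrow e^{-\sigma^2/2}.
\]
By L\'evy's continuity theorem,
$\bm S_n\Rightarrow\mathcal N_p\{\bm0,\nu_0f(z)\bm\Omega(z)\}$. Slutsky's
theorem gives Equation~\eqref{eq:clt}, since
$(\mu_0\bQ)^{-1}\nu_0f\bm\Omega(\mu_0\bQ)^{-1}=\bm V$ at $z$.

Parts (a)--(c) follow on adding Equation~\eqref{eq:bias}, because
$\sqrt Nh^4=(nh^{d+8})^{1/2}$ and $\sqrt Nh^2=(nh^{d+4})^{1/2}$. For (d),
recall that convergence in distribution and uniform integrability together
imply convergence of means \citep[Theorem~3.5]{billingsley}. Applied to the
entries of $\bm T_n$ and $\bm T_n\bm T_n^\top$, this gives
$N\Var(\widehat\bbeta_h)=\Var(\bm T_n)\to\bm V$.
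\end{proof}

\section{Proof for Estimated Representations}
\label{app:generated}

\begin{proof}[Proof of Theorem~\ref{thm:generated}]
Work on the event $\rho_n\leq1$, whose probability tends to one. If $d_i>2h$,
then $\widehat d_i>h$, so $w_i$, $w_i^E$, and $K'(d_i/h)$ all vanish. For the
other indices, since $K'$ is bounded and Lipschitz,
\begin{equation}
  |w_i^E-w_i|\leq C\rho_n,\qquad
  \Bigl|w_i^E-w_i-K'(d_i/h)\frac{\widehat d_i-d_i}{h}\Bigr|\leq C\rho_n^2.
  \label{eq:weights}
\end{equation}
For these indices one also has
$\|\bx_ir_i\|\leq\|\varepsilon_i\bx_i\|+(C+\|\widehat\bbeta_h\|)\|\bx_i\|^2$,
where $\widehat\bbeta_h=O_p(1)$. Markov's inequality and
Equation~\eqref{eq:scaling}, with $L$ the indicator of $[0,2]$, therefore
give
\begin{equation}
  N^{-1}\sum_{i:\,d_i\leq2h}(\|\bx_i\|^2+\|\bx_ir_i\|)=O_p(1).
  \label{eq:local-sum}
\end{equation}
Put $\hG^E=N^{-1}\sum_iw_i^E\bx_i\bx_i^\top$.
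Equations~\eqref{eq:weights} and~\eqref{eq:local-sum} show that
$\hG^E-\hG=O_p(\rho_n)$. Thus $\hG^E$, like $\hG$, converges in probability
to the invertible matrix $\mu_0\bQ(z)$. Equations~\eqref{eq:R}
and~\eqref{eq:local-sum} give $\bm R_n=O_p(\rho_n)$.

Subtracting the two sample normal equations, as in
\citep[Appendix~H]{lhwr}, and using the same bounds gives
\[
  \hG^E(\widehat\bbeta_h^E-\widehat\bbeta_h)
  =N^{-1}\sum_i(w_i^E-w_i)\bx_ir_i
  =\hG\bm R_n+O_p(\rho_n^2)
  =\hG^E\bm R_n+O_p(\rho_n^2).
\]
Multiplication by $(\hG^E)^{-1}$ proves Equation~\eqref{eq:generated}.
Together with Equation~\eqref{eq:bias}, it gives
\[
  \sqrt N\{\widehat\bbeta_h^E-\bbeta(z)-h^2\bm B\}
  =\bm T_n+\sqrt N\bm R_n+O(\sqrt Nh^4)+O_p(\sqrt N\rho_n^2).
\]
Both remainders vanish under the stated conditions. Slutsky's theorem proves
Equation~\eqref{eq:joint}, and Equation~\eqref{eq:clt} gives the last
assertion.
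\end{proof}

\end{document}
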